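# A short construction of differentially private distance-sensitive set representations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cesaretti showed that a set of $k$ points in $\{0,1\}^d$ has a compact $(\varepsilon,\delta)$-differentially private representation that separates queries within distance $r$ of the set from queries beyond distance $cr$. The error is at most $\alpha$ and $\varepsilon=\Theta(\log(k/\alpha))$, provided that $c$ is bounded away from 1 and $r=O(c\log(k/\alpha))$. We give a short, self-contained proof using a different encoder: reduce each point to $O(\log(k/\alpha))$ random parities, and apply randomized response to the indicator vector of the resulting set. For $c$ bounded away from 1, this meets the original asymptotic bounds on privacy, expected space, expected encoding time and decoding time. It also gives $\delta=0$ and covers every radius $r>0$. Errors are independent in the sense established by the original proof, namely for disjoint candidate sets once the signature is fixed. We show that unrestricted independence is impossible.

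**Keywords**

differential privacy, distance-sensitive filters, randomized response, dimension reduction

## 1. Introduction

A distance-sensitive representation of a set $S\subseteq\{0,1\}^d$ is a short string from which one can tell whether a query is close to $S$ or far from it. If $S$ consists of personal records, the string should also reveal little about the presence of any one record.

Cesaretti [1, Theorem 5.5] obtained such a representation under differential privacy (DP). The construction embeds the vector signatures of Goswami et al. [2] in the random linear system of Patel et al. [3]. Its proof imports the signature theorem of [2], the privacy theorem of [3], and bounds on the rank and solving time of random band matrices. It also counts lattice points in an $\ell_1$ ball and assumes fully random hash functions.

**Our contribution** We prove that a representation with the same guarantees exists, using none of these ingredients. A signature of $O(\log(k/\alpha))$ bits takes only $N=\mathrm{poly}(k/\alpha)$ values. The privacy budget $\Theta(\log(k/\alpha))$ therefore pays for randomized response on all $N$ values with flip probability about $\alpha/(2N)$. At this rate, with probability at least $1-\alpha/2$, *nothing is flipped*. So the private structure is almost as small and as accurate as the plain list of signatures.

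Since false negatives are allowed, the signature does not need the deterministic near guarantee of [2], and independent random parities suffice. The only outside results in the proof are the inequalities of Markov and Hoeffding.

As in [1], $c$ is bounded away from 1. We need no upper bound on $r$, and we obtain pure DP. The encoder of [1] is replaced rather than reanalysed.

**Organisation** Section 2 attributes the ideas used, and Section 3 recalls the statement to be proved. Section 4 describes the representation. Section 5 analyses it and compares the result with [1]. Section 6 lists what remains open.

## 2. Related work

### 2.1. Distance-sensitive filters and signatures

Kirsch and Mitzenmacher [4] introduced distance-sensitive Bloom filters, and Goswami et al. [2] showed how to avoid false negatives. Our signature is the older one of Kushilevitz, Ostrovsky and Rabani [5], who also exploited the fact that its range has polynomial size. Lemma 4.2 is their argument, reproduced in full.

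### 2.2. Randomized response on sparse data

Randomized response is due to Warner [6]. Patel et al. [3] mention its application to the indicator vector of a set as the naive solution, and set it aside because the universe is large. It has been combined with hashing for Bloom filters [7] and for sparse vectors [8]. The idea of generating only the nonzero cells of a noisy sparse table comes from Cormode et al. [9]; see also Balcer and Vadhan [10].

### 2.3. Positioning of our work

Apart from [1], the closest work is on private near-neighbor counting, by Andoni et al. [11] and by Aumüller, Boninsegna and Silvestri [12]. There too, each point goes to one bucket, the buckets are privatized, and a query inspects many of them. Those papers estimate counts and use locality-sensitive filters. Our ingredients are all known. The contribution is the observation that the two most elementary ones, [5] and [6], already give the theorem of [1].

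## 3. Preliminaries

We write $D$ for Hamming distance, $\triangle$ for symmetric difference, and $\log$ for the binary logarithm.

### 3.1. Differential privacy

**Definition 3.1** ([13])**.** *A randomized map $\mathcal A$ on sets is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(S)\in E]\le e^{\varepsilon}\Pr[\mathcal A(S')\in E]+\delta$ for every event $E$ whenever $|S\triangle S'|=1$.*

### 3.2. Concentration and cost model

Hoeffding's inequality [14] states that if $X$ is binomial with $m$ trials and $\eta>0$, then each of the events $X\ge \mathbb EX+\eta m$ and $X\le\mathbb EX-\eta m$ has probability at most $e^{-2\eta^2m}$.

Operations on words of $O(\log(k/\alpha))$ bits cost one step, as do memory accesses and uniform draws of word-sized integers. This corresponds to the unit-cost field operations of [1]. As there, the signature matrix is public randomness drawn in advance. Its storage is charged, but its generation is not.

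### 3.3. The Cesaretti theorem

Let $c$ be bounded away from 1 and let $r=O(c\log(k/\alpha))$. The representation in [1, Theorem 5.5] has signature length $m=\Theta(\log(k/\alpha))$ and tests at most $N_Q=(k/\alpha)^{\Theta(1)}$ candidate signatures per query. With $q=\lceil 2N_Q/\alpha\rceil$ and $w=O(\log\frac1\delta+\log k)$, its guarantees are:

1. $(\varepsilon,\delta)$-DP with $\varepsilon=\ln(q-1)=\Theta(\log\frac k\alpha)$;
2. error at most $\alpha$ on both sides, independently across queries;
3. space $O(k\log\frac k\alpha)+O\big(d(1+\frac cr\log\frac k\alpha)\log m\big)$ bits;
4. encoding time $O\big(kd(1+\frac cr\log\frac1\alpha)+k(\log\frac1\delta+\log k)\big)$;
5. decoding time $O\big(d(1+\frac cr\log\frac1\alpha)+N_Qw\big)$.

The proof of independence in [1, Theorem 5.2] treats the signature as fixed and excepts queries that share candidates. We read item 2 in that sense, and Remark 5.5 shows that some restriction is unavoidable.

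Items 3 and 4 are probabilistic bounds. Space is computed in expectation in [1, Section 5.3], and the band solver meets its time bound except with probability $\delta$ [3, Section 3.2].

## 4. The DPDS-representation

### 4.1. Setup

Fix a constant $c_0\in(1,3/2]$. Hidden constants depend only on $c_0$. The public parameters are integers $k,d\ge1$ and reals $r>0$, $c\ge c_0$ and $0<\alpha<1/2$.

**Definition 4.1** ([1])**.** *An $(r,c,\alpha,\varepsilon,\delta)$-DPDS-representation consists of an $(\varepsilon,\delta)$-DP encoder and a decoder such that, for each $S\subseteq\{0,1\}^d$ of size $k$ and each query $u$:*

- *if $D(u,S)\le r$, then $u$ is rejected with probability at most $\alpha$;*
- *if $D(u,S)>cr$, then $u$ is accepted with probability at most $\alpha$.*

The formulation in [1] allows failure probability $\alpha|Q|$ for a set $Q$ of such queries. The two are equivalent by a union bound.

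### 4.2. The signature map

Define the increasing function $f(x)=\frac12(1-e^{-x/(2r)})$ and put

$$\eta=\frac{f(c_0r)-f(r)}2=\frac{e^{-1/2}-e^{-c_0/2}}4 .$$

Thus $\eta$ is a positive constant. Set

$$m=\left\lceil\frac{\ln(4k/\alpha)}{2\eta^2}\right\rceil,\qquad t=(f(r)+\eta)m,\qquad N=2^m,\qquad q=\lceil 2N/\alpha\rceil .$$

Draw a binary $m\times d$ matrix $M$ whose entries are independently 1 with probability $f(1)\le 1/(4r)$. Repeat until $M$ has at most $md/(2r)$ ones. By Markov's inequality, each attempt succeeds with probability at least $1/2$.

The *signature* of a point $x$ and the *candidate set* of a query $u$ are

$$\sigma(x)=Mx \bmod 2,\qquad Q_u=\{z\in\{0,1\}^m: D(z,\sigma(u))\le t\}.$$

### 4.3. Encoding and decoding

> **Algorithm 1** Encode$(S)$
>
> 1. Draw a secret set $Z\subseteq\{0,1\}^m$ containing each string independently with probability $1/q$.
> 2. Release $M$ and the set $T=\sigma(S)\triangle Z$, listed in sorted order.

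> **Algorithm 2** Decode$(M,T,u)$
>
> Accept if and only if $T\cap Q_u\neq\emptyset$.

Here $\sigma(S)$ is a set, so repeated signatures count once. The law of $Z$ is

$$\Pr[Z=A]=(1-1/q)^N\,(q-1)^{-|A|}\qquad\text{for all }A\subseteq\{0,1\}^m. \tag{1}$$

**Lemma 4.2** (Separation, after [5])**.** *Fix $u,s\in\{0,1\}^d$. If $D(u,s)\le r$, then $\Pr[\sigma(s)\notin Q_u]\le\alpha/(2k)$. If $D(u,s)>cr$, then $\Pr[\sigma(s)\in Q_u]\le\alpha/(2k)$.*

*Proof.* First ignore the restriction on the number of ones, and let $j=D(u,s)$. The two signatures differ in bit $i$ exactly when row $i$ of $M$ has an odd number of ones among the $j$ positions where $u$ and $s$ differ. This has probability

$$\tfrac12\big(1-(1-2f(1))^j\big)=f(j).$$

The rows are independent, so $D(\sigma(u),\sigma(s))$ is binomial with mean $mf(j)$. This mean is at most $t-\eta m$ if $j\le r$, and at least $t+\eta m$ if $j>cr$. By Hoeffding's inequality, the event in question has probability at most $e^{-2\eta^2m}\le\alpha/(4k)$.

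The restriction on $M$ conditions on an event of probability at least $1/2$, so it at most doubles this bound. □

## 5. Analysis

### 5.1. Error probability

**Theorem 5.1** (Error probability)**.** *False positives and false negatives each have probability at most $\alpha$. Given $M$, the errors on queries with pairwise disjoint candidate sets are mutually independent.*

*Proof.* We have $\Pr[Z\ne\emptyset]\le \mathbb E|Z|=N/q\le\alpha/2$. If $Z=\emptyset$, then $T=\sigma(S)$. A wrong answer on a near or far query $u$ then requires a bad event of Lemma 4.2 for one of the $k$ pairs $(u,s)$ with $s\in S$. These events have total probability at most $\alpha/2$.

Given $M$, the answer to $u$ depends only on $Z\cap Q_u$, and the restrictions of $Z$ to disjoint sets are independent. □

### 5.2. Differential privacy

**Theorem 5.2** (Differential privacy)**.** *Algorithm 1 is $(\ln(q-1),0)$-DP.*

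*Proof.* The matrix $M$ is independent of $S$, so we may fix it. By (1), for every set $A$,

$$\Pr[T=A]=(1-1/q)^N(q-1)^{-|A\triangle\sigma(S)|}.$$

Adding or removing one point of $S$ changes $\sigma(S)$ by at most one element. It therefore changes this probability by a factor of at most $q-1$. Summing over the outputs in an event gives the claim. □

### 5.3. Space and complexity

**Lemma 5.3** (Costs)**.** *The output has expected length $O(km+d(1+m/r)\log m)$ bits. Encoding takes expected time $O(kd+md/r+k\log k)$. Decoding can be done in worst-case time $O(d+N)$, or in expected time $O(d+md/r+km)$.*

*Proof. Space.* Since $\mathbb E|T|\le k+\alpha/2$, the list $T$ takes $O(km)$ expected bits. Store each column of $M$ as the list of positions of its ones if this takes fewer than $m$ bits, and as an $m$-bit word otherwise. Prefix each description with its length. This costs $O(\log m)$ bits per column and per nonzero entry.

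*Encoding.* Unpack the columns into words in time $O(d+md/r)$. Each signature is then the XOR of at most $d$ words. Sorting the signatures, removing duplicates and merging with a sorted $Z$ takes $O(k\log k+k+|Z|)$ steps.

To sample $Z$, we use a rejection method in the style of von Neumann [15]. Identify $\{0,1\}^m$ with $\{1,\dots,N\}$, and draw uniform integers from $\{1,\dots,q-1\}$ until one exceeds $N$. If the earlier draws form a strictly increasing (possibly empty) sequence, output them. Otherwise start again.

One attempt outputs a given set $A$ with probability $(q-1)^{-|A|}\big(1-\frac N{q-1}\big)$. This is proportional to (1), so the sampler is exact. It has halted by the time two consecutive draws exceed $N$, and each draw exceeds $N$ with probability at least $3/4$. Hence it uses $O(1)$ draws in expectation, and $O(1+\log\frac1\delta)$ draws except with probability $\delta$, for any $\delta\in(0,1)$.

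*Decoding.* Computing $\sigma(u)$ as above and comparing it bit by bit with each element of $T$ gives the expected bound.

For the worst-case bound, first tabulate the weight of every $m$-bit word and the column described by every list of fewer than $m$ bits. Each table has at most $N$ entries. Each entry follows in constant time from an earlier one, obtained by deleting the last bit or the last listed position. With these tables, computing $\sigma(u)$ takes $O(d)$ steps and scanning $T$ takes $O(N)$ steps. □

### 5.4. Main result

**Theorem 5.4** (Main result)**.** *Fix $c_0\in(1,3/2]$. For all $k,d\ge1$, $r>0$, $c\ge c_0$ and $0<\alpha<1/2$, Algorithms 1 and 2 form an $(r,c,\alpha,\varepsilon,0)$-DPDS-representation. With $m=\Theta(\log\frac k\alpha)$, $N=(k/\alpha)^{\Theta(1)}$ and $q=\lceil2N/\alpha\rceil$, it has:*

- *(i) $\varepsilon=\ln(q-1)\le\ln\frac1\alpha+\ln 2N$, and $\varepsilon=\Theta(\log\frac k\alpha)$;*
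- *(ii) error at most $\alpha$ on both sides, with errors independent, given $M$, across queries with pairwise disjoint candidate sets;*
- *(iii) expected space $O(k\log\frac k\alpha)+O\big(d(1+\frac1r\log\frac k\alpha)\log m\big)$ bits;*
- *(iv) expected encoding time $O\big(kd(1+\frac1r\log\frac1\alpha)+k\log k\big)$;*
- *(v) decoding time $O(d+N)$.*

*Proof.* The orders of $m$ and $N$ follow because $\eta$ is a constant. Part (i) is Theorem 5.2, and part (ii) is Theorem 5.1. Parts (iii)–(v) follow from Lemma 5.3, using $\log\frac k\alpha\le k\log\frac1\alpha$ for (iv). □

**Comparison with prior work** Each part gives the corresponding item of Section 3.3, with $N$ in the role of $N_Q$. By the tail bound on the sampler, item 4 also holds except with probability $\delta$. In addition, privacy is pure and the radius is unrestricted. Lemma 5.3 also gives a decoder whose expected time has no term in $N$.

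The next two remarks concern the comparison only and are not used in the proof.

**Remark 5.5** (Unrestricted independence is impossible)**.** Take $k=r=1$, $c=2$, $\alpha=1/4$ and $d\ge4$, which lie in the regime of [1]. The $d$ unit vectors are near queries for $\{0^d\}$ and far queries for $\{1^d\}$.

Suppose that some representation made their errors pairwise independent. On either input, the number of errors would have mean and variance at most $d/4$. By Chebyshev's inequality, more than half of these queries would be accepted with probability at least $1-4/d$ on the first input, and at most $4/d$ on the second. Both inputs are neighbors of $\emptyset$, so

$$1-4/d\le 4e^{2\varepsilon}/d+(1+e^\varepsilon)\delta .$$

For fixed $\varepsilon$ and $\delta<1/(1+e^\varepsilon)$, this fails when $d$ is large.

The restricted statement in (ii) does apply to well-separated queries. We have $2t/m+\eta<0.495<f(10r)$. By the proof of Lemma 4.2, two queries at distance at least $10r$ therefore have disjoint candidate sets except with probability $\alpha/(2k)$.

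**Remark 5.6** (The constant in $\varepsilon$)**.** In [1], $N_Q=(2eRm/\Psi')^{\Psi'}$, where the signature has $m$ integer coordinates with at most $R$ values each, and $Q_u$ is an $\ell_1$ ball of radius $\Psi'$. These parameters are specified only up to constant factors, so the numerical exponents quoted there are illustrative. We do not claim those values for our signature, whose unoptimized exponent is at least several hundred.

Randomized response itself loses nothing in $\varepsilon$. Take any signature of that form with $1\le\Psi'\le m$ that satisfies the conclusion of Lemma 4.2, and keep the value $q=\lceil2N_Q/\alpha\rceil$ of [1]. Then

$$|Q_u|\le\sum_{j\le\Psi'}\binom mjR^j\le(eRm/\Psi')^{\Psi'}\le N_Q/2 .$$

Let $g$ be a public universal hash function into $\{1,\dots,kq\}$. Release $g(\sigma(S))\triangle Z$, with $Z$ drawn from this range at rate $1/q$, and accept $u$ if $g(Q_u)$ meets the released set. That set has expected size at most $2k$, and the proof of Theorem 5.2 gives $\varepsilon=\ln(q-1)$, exactly as in [1].

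False negatives have probability at most $\alpha/2+1/q\le\alpha$. A candidate outside $\sigma(S)$ is accepted with probability at most $k/(kq)+1/q=2/q$. So false positives have probability at most $\alpha/2+N_Q/q\le\alpha$.

## 6. Future work

The lower-bound questions of [1] are not addressed here. In particular, our proof does not decide whether $\varepsilon$ must grow with $\log k$. It shows only that, for $c$ bounded away from 1, no growth with $r$ or $d$ is needed. The exponent of our $N$ is of order $(c_0-1)^{-2}$, and we have not determined the best dependence as $c_0\to1$.

## 7. Conclusion

For $c$ bounded away from 1, a privacy budget of order $\log(k/\alpha)$ lets randomized response cover the whole range of a short parity signature while rarely changing anything. Accuracy then follows from a binomial tail bound, and privacy from the single formula (1).

## Declaration on generative AI

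This paper was written by Claude, an AI system.
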